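# Transductive Linear Bandits without the Union Bound: Hard Instances Have Exponentially Small Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

In a transductive linear bandit, a learner takes noisy measurements $x^\top\theta$ with $x$ in a set $\mathcal X\subset\mathbb R^d$ of $n$ probes, and must find the item of $\mathcal Z\subset\mathbb R^d$ that maximizes $z^\top\theta$. Fiez, Jain, Jamieson and Ratliff proved an instance-dependent lower bound $\psi^*\log(1/\delta)$ for this problem. Known upper bounds also pay for a union bound over $\mathcal Z$, or for a Gaussian width. This can cost a factor of $d$, and the loss is unavoidable in the worst case.

We show that, for every $\mathcal X$ and $\mathcal Z$, the loss is confined to sets of parameters of exponentially small volume. Consider the parameters whose mean responses lie in $[-1,1]$. For all but an $\eta$ fraction of them, the Gaussian width complexity is $O(\log^2 n\,(\psi_1\log(1/\eta)+d\sqrt{\psi_1}))$. Here $\psi_1\le\psi^*$ is the cost of the single hardest comparison between the best item and one competitor. We then give an algorithm that is correct for every $\theta$ and typically stops after $O(\psi^*\log(1/\delta))+\widetilde O(\psi_1+d^2)$ samples. The hidden factors involve neither $|\mathcal Z|$ nor $\log(1/\Delta_{\min})$. Thus, up to logarithmic factors and an additive $d^2$, choosing among arbitrarily many items typically costs as much as one A/B test.

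## 1 Introduction

In screening and recommendation, the set of things that can be measured is often much smaller than the set of things that can be chosen. Transductive linear bandits [10] model this situation. A probe $x\in\mathcal X$ returns $x^\top\theta$ plus noise, and the learner wants the best item $z\in\mathcal Z$. The two sets can differ enormously in size.

1. **Mixtures.** A laboratory can assay $n$ compounds, but may recommend any blend on a fine grid of dosages.
2. **Networks.** An operator can measure each of $d$ links, but must select one of exponentially many paths or matchings.
3. **Catalogues.** A retailer can ask about a few well-known products, but may offer any bundle of them.

Fiez et al. [10] showed that every algorithm with confidence $1-\delta$ needs order $\psi^*\log(1/\delta)$ samples, where $\psi^*$ is the value of an experimental design problem. Their algorithm RAGE uses roughly $\psi^*\log(|\mathcal Z|/\delta)\log(1/\Delta_{\min})$ samples. In the examples above $\log|\mathcal Z|$ can be of order $d$, so the two bounds are polynomially far apart. Katz-Samuels et al. [15] replaced $\psi^*\log|\mathcal Z|$ by a squared Gaussian width $\gamma^*$, which can still be of order $d\psi^*$. Chen et al. [6] showed that no algorithm avoids such a factor on all instances.

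These results leave open whether $\psi^*$ describes ordinary instances. The hard instances of [6] put the parameter near the center of its decision region, where a great many competitors are about equally dangerous. We show that, however $\mathcal Z$ is arranged, parameters at which many competitors matter at once occupy very little volume.

### 1.1 Contributions

1. In Section 2 we prove a volume inequality (Theorem 1). Suppose that on a set of parameters at distance about $r$ from the decision boundary, $\gamma^*$ exceeds the cost of one comparison by a factor $t$. Then the $r$-neighborhood of this set is larger than the set by a factor $\exp(\Omega(t/\log^2 n))$.
2. We deduce that on most of any convex body, the lower bound $\psi^*$ and the width $\gamma^*$ both reduce to the explicit quantity $\psi_1$ (Theorem 2). The losses are a factor $\log^2 n$ and an additive term determined by the size of the body.
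3. In Section 3 we give an algorithm that attains this complexity, with no dependence on the number of items or of gap scales (Theorem 3). We also show that every combinatorial pure exploration problem has smoothed sample complexity $\widetilde O(d^2/\sigma^2)$ under perturbations of size $\sigma\le1$, and that this rate is optimal (Corollary 1).

Section 4 discusses earlier work, and Section 5 shows which features of the bounds are necessary. Proofs are in the appendices.

### 1.2 Notation

The sets $\mathcal X$ and $\mathcal Z$ are finite, $\mathcal X$ spans $\mathbb R^d$, and $|\mathcal Z|\ge2$. Put $n=|\mathcal X|$ and $\ell=\log(3n)$. The letters $c,C$ denote positive universal constants, and $g\sim\mathcal N(0,I_d)$.

An *allocation* is a vector $\lambda\in\mathbb R_{\ge0}^{\mathcal X}$. Its size is $|\lambda|=\sum_x\lambda_x$ and its information matrix is $A(\lambda)=\sum_x\lambda_xxx^\top$. Whenever $A(\lambda)$ is inverted, we restrict to allocations for which it is invertible. We write $\|y\|_A^2=y^\top Ay$.

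The probes define a pair of dual norms,
$$\|v\|_{\mathcal X}=\max_{x\in\mathcal X}|x^\top v|,\qquad \|y\|_{\mathcal X^*}=\min\Big\{\sum_x|a_x|:\ y=\sum_xa_xx\Big\}.$$
The ball $\mathcal B=\{\theta:\|\theta\|_{\mathcal X}\le1\}$ consists of the parameters whose mean responses lie in $[-1,1]$.

We call $\theta$ *regular* if it has a unique best item $z_\theta$. Almost every $\theta$ is regular. Its gaps are $\Delta_\theta(z)=(z_\theta-z)^\top\theta$, and $\Delta_{\min}$ is the smallest positive gap. The seminorm
$$S_\theta(v)=\max_{z\ne z_\theta}\frac{|(z_\theta-z)^\top v|}{\Delta_\theta(z)}$$
is the largest relative error that an estimation error $v$ causes in any gap.

## 2 The Transductive Linear Bandit Problem

At each step the learner chooses $x\in\mathcal X$ based on its history and observes $x^\top\theta$ plus independent $\mathcal N(0,1)$ noise. At a stopping time $\tau$ it returns an item.

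**Definition 1.** An algorithm is $\delta$-PAC if, for every regular $\theta\in\mathbb R^d$, it stops almost surely and returns $z_\theta$ with probability at least $1-\delta$.

### 2.1 Optimal allocations

For regular $\theta$, consider three design problems:
$$\psi_1(\theta)=\max_{z\ne z_\theta}\ \inf_{|\lambda|=1}\frac{\|z_\theta-z\|^2_{A(\lambda)^{-1}}}{\Delta_\theta(z)^2},\qquad
\psi^*(\theta)=\inf_{|\lambda|=1}\ \max_{z\ne z_\theta}\frac{\|z_\theta-z\|^2_{A(\lambda)^{-1}}}{\Delta_\theta(z)^2},$$
$$\gamma^*(\theta)=\inf_{|\lambda|=1}\Big(\mathbb E\,S_\theta\big(A(\lambda)^{-1/2}g\big)\Big)^2 .$$

**One comparison.** The value $\psi_1$ is the complexity of an A/B test between $z_\theta$ and its hardest competitor, with all other items removed. Elfving's theorem [20] gives
$$\psi_1(\theta)=\frac1{m(\theta)^{2}},\qquad m(\theta)=\min_{z\ne z_\theta}\frac{\Delta_\theta(z)}{\|z_\theta-z\|_{\mathcal X^*}}.$$
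The *margin* $m(\theta)$ is the $\|\cdot\|_{\mathcal X}$-distance from $\theta$ to the boundary of its decision region.

**The lower bound.** In $\psi^*$, one allocation must serve every comparison. Every $\delta$-PAC algorithm has $\mathbb E_\theta\tau\ge\psi^*(\theta)\log(1/(2.4\delta))$ [10, Theorem 1].

**The upper bound.** In $\gamma^*$, all comparisons must also succeed simultaneously. This is the complexity of [15] with absolute values added, which can only increase it.

Let $\lambda^{\rm KW}$ be a Kiefer–Wolfowitz design [20], so that $|\lambda^{\rm KW}|=1$ and $xx^\top\preceq d\,A(\lambda^{\rm KW})$ for all $x\in\mathcal X$. Using this design and $S_\theta(v)\le\|v\|_{\mathcal X}/m(\theta)$ for the last inequality, we have
$$\psi_1\le\psi^*\le\tfrac\pi2\gamma^*,\qquad \gamma^*\le2\ell d\,\psi_1. \tag{1}$$
The ratio $\psi^*/\psi_1$ can be of order $d$ (Section 5), and so can $\gamma^*/\psi^*$ [15, Proposition 2]. Our main theorem says that large ratios occur only on thin sets.

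**Theorem 1.** *Let $r>0$ and $t\ge576$. Let $E$ be a Borel set of regular parameters on which $m(\theta)\ge r$ and $\gamma^*(\theta)>t/r^2$. Then*
$$\operatorname{vol}(E)\le\exp\big(-ct/\ell^2\big)\,\operatorname{vol}\big(E+\tfrac r4\mathcal B\big).$$

For intuition, take $\mathcal X$ to be the standard basis and $\mathcal Z=\{0,1\}^d$. A parameter is expensive when many coordinates are close to zero at once, and each such coordinate costs a constant factor in volume. For general $\mathcal Z$ there are no coordinates to count, because the relevant directions and probes change with $\theta$. The proof in Appendix A instead builds an injective map that moves each point by at most $r/4$. Its Jacobian is exponentially large wherever the optimal design is expensive.

Convex bodies grow slowly under small enlargements, so they cannot contain much of such a set.

**Theorem 2.** *Let $\Theta$ be a convex body that contains a translate of $\sigma\mathcal B$, and let $\theta$ be uniform on $\Theta$. For every $u\ge1$, with probability at least $1-3e^{-u}$,*
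$$\psi_1(\theta)\ \le\ \psi^*(\theta)\ \le\ \tfrac\pi2\gamma^*(\theta)\ \le\ C\ell^2\Big(u\,\psi_1(\theta)+\frac d\sigma\sqrt{\psi_1(\theta)}\Big).$$

The proof is in Appendix B. All quantities are evaluated at the same $\theta$, so the comparison is instance by instance. The body $\Theta$ can be all of $\mathcal B$, with $\sigma=1$, or a small neighborhood of an adversarial parameter.

### 2.2 Review of least squares

For a fixed design with information matrix $A$, the least squares estimate has the law of $\theta+A^{-1/2}g$. Hence, for fixed $y\neq0$,
$$\mathbb P\Big(y^\top(\widehat\theta-\theta)>\|y\|_{A^{-1}}\sqrt{2\log(1/\alpha)}\Big)\le\alpha. \tag{2}$$
We say that an item $z$ *passes at level $\alpha$* if
$$(z-z')^\top\widehat\theta>\|z-z'\|_{A^{-1}}\sqrt{2\log(1/\alpha)}\quad\text{for all }z'\ne z.$$
A suboptimal item chosen before the data are collected passes with probability at most $\alpha$. This follows from (2) for the one competitor $z'=z_\theta$, with no union bound.

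We need two more facts, proved in Appendices A and C respectively.

**Lemma 1.** *If $F$ is convex and Lipschitz, then $f(\theta,A)=\mathbb EF(\theta+A^{-1/2}g)$ is jointly convex in $\theta$ and $A\succ0$. It is nonincreasing in $A$ in the semidefinite order.*

**Lemma 2.** *Let $\vartheta$ have law $\mathcal N(\theta_0,A^{-1})$, possibly conditioned on a convex body. For every seminorm $S$ and every $L\ge1$,*
$$\mathbb P\Big(S(\vartheta-\mathbb E\vartheta)>4\sqrt L\ \mathbb ES(A^{-1/2}g)\Big)\le\tfrac12e^{-L}.$$

### 2.3 Rounding procedures

We use the following theorem of Batson, Spielman and Srivastava [3]. For vectors $v_i\in\mathbb R^q$ there are weights $s_i\ge0$, at most $4q$ of them nonzero, with
$$\sum_iv_iv_i^\top\preceq\sum_is_iv_iv_i^\top\preceq9\sum_iv_iv_i^\top.$$
Given an allocation $\nu$, apply it to the vectors $\sqrt{\nu_x}\,(x,1)\in\mathbb R^{d+1}$ and put $\mathrm{Round}(\nu)_x=\lceil s_x\nu_x\rceil$. This integer allocation has information matrix at least $A(\nu)$. Its size is at most $9|\nu|+4(d+1)$, which is at most $17|\nu|$ when $|\nu|\ge d$.

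## 3 Sequential Experimental Design without the Union Bound

Elimination algorithms draw new samples at every gap scale, and a general item set can have arbitrarily many scales. Algorithm 1 instead proceeds in stages of doubling budget and keeps all samples during the search of a stage.

The search places a uniform prior on $\Theta$. Each parameter that is affordable at the current budget proposes an allocation. The algorithm averages these proposals under the posterior and collects whatever part of the average it has not yet collected. The average is a martingale, so following it costs only a factor of order $\log n$ more than one allocation.

Once almost nothing remains to be collected, the posterior has, with high probability, concentrated on one item. That item is then tested on fresh data. A last static test ensures that the algorithm also stops when $\theta\notin\Theta$.

---

**Algorithm 1: Posterior design tracking**

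**Input:** $\mathcal X$, $\mathcal Z$, levels $\delta,\eta\in(0,1)$, and a convex body $\Theta$ (by default $\mathcal B$). Let $K=1800$.

**For** $k=1,2,\dots$, using only data from stage $k$:

1. **Set up.** Put
$$N_k=2^kd^2,\qquad \delta_k=\frac{\delta}{4k^2},\qquad L_k=\log\frac{10k^2}\eta,\qquad T_k=\frac{N_k}{\ell L_k^2}.$$
Let $\Theta_k=\{\vartheta\in\Theta\text{ regular}:\gamma^*(\vartheta)<T_k\}$. For $\vartheta\in\Theta_k$, fix an allocation $\lambda_k(\vartheta)$ of size $T_k$ with $\mathbb ES_\vartheta(A(\lambda_k(\vartheta))^{-1/2}g)\le1$. If $\operatorname{vol}(\Theta_k)=0$, go to step 4.

2. **Search.** Pull $\mathrm{Round}(d^2\lambda^{\rm KW})$, set $w=0$, and repeat:
   - Let $\pi$ be the current posterior under the uniform prior on $\Theta$. Put
   $$\bar\lambda=KL_k\,\mathbb E_{\vartheta\sim\pi}[\lambda_k(\vartheta)\mid\vartheta\in\Theta_k],\qquad \nu=(\bar\lambda-w)_+ .$$
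   - If $|\nu|\le d$, go to step 3.
   - If $|w+\nu|>6KN_k$, abort the search and go to step 4.
   - Pull $\mathrm{Round}(\nu)$ and set $w\leftarrow w+\nu$.

3. **Verify.** Let $\bar\theta$ be the mean of $\pi$. If it is not regular, go to step 4. Let $\lambda^\circ$, of size one, attain $\psi^*(\bar\theta)$ within a factor of two. Repeat every pull made in step 2, and also pull $\mathrm{Round}(16N_k\lambda^\circ)$. If $z_{\bar\theta}$ passes at level $\delta_k$ on these new samples, **return** it.

4. **Static test.** Pull $\mathrm{Round}(N_k\lambda^{\rm KW})$. If some item passes at level $\delta_k/|\mathcal Z|$ on these new samples, **return** it.

---

To make the choice in step 1 measurable, take $T_k$ times the first suitable point in a fixed list of the rational points of the open simplex.

**Theorem 3.** *Algorithm 1 is $\delta$-PAC on all of $\mathbb R^d$. Suppose that $\Theta$ contains a translate of $\sigma\mathcal B$ and that $\theta$ is uniform on $\Theta$. With probability at least $1-\eta$ over $\theta$ and the noise,*
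$$\tau\le C\Big[\psi^*(\theta)\log\frac1\delta+\ell^3\Lambda^3\Big(\psi_1(\theta)+\frac d\sigma\sqrt{\psi_1(\theta)}\Big)+d^2\Big],$$
*where $\Lambda=\log(1/\eta)+\log\log(16+n\psi^*(\theta))$.*

The proof is in Appendix C. Running the algorithm with $\eta^2$ in place of $\eta$ and applying Markov's inequality gives a statement for fixed parameters. For every $\theta$ outside an $\eta$ fraction of $\Theta$, the bound holds with probability at least $1-\eta$ over the noise alone.

### 3.1 Interpreting the sample complexity

**Instance optimality.** Take $\Theta=\mathcal B$. On instances with $\psi^*\ge d^2$, the bound of Theorem 3 becomes
$$\tau\le C\psi^*\big(\log(1/\delta)+\ell^3\Lambda^3\big).$$
The item set enters only through the lower bound $\psi^*$. The threshold $d^2$ is also the order of the rounding overhead in the implementation of RAGE [10, Section 2.3].

**Unknown $\Theta$.** Theorem 2 is a statement about geometry, so it also improves the guarantees of algorithms that have no prior. With probability $1-\delta$, the Peace algorithm [15, Theorem 4] returns the best item within
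$$C\Big[\gamma^*+\psi^*\log\frac{\log(B/\Delta_{\min})}\delta+d\Big]\log\frac B{\Delta_{\min}}$$
samples, where $B$ depends only on $\mathcal X,\mathcal Z,\delta$. By Theorem 2, this one algorithm is within logarithmic factors of $\psi^*(1+d/(\sigma\sqrt{\psi^*}))+d$ on most of every convex body containing a translate of $\sigma\mathcal B$. Compared with Theorem 3, it pays the factor $\log(B/\Delta_{\min})$.

**Linear bandits.** If $\mathcal X=\mathcal Z$, then $\psi_1\le4/\Delta_{\min}^2$. On most of $\mathcal B$, the familiar bound $\psi^*\le4d/\Delta_{\min}^2$ therefore improves to
$$\psi^*\le C\ell^2\Big(\frac1{\Delta_{\min}^2}+\frac d{\Delta_{\min}}\Big).$$

**Combinatorial bandits.** Here the margin can be bounded for all item sets at once.

**Corollary 1.** *Let $\mathcal X$ be the standard basis, let $\mathcal Z\subset\{0,1\}^d$, and let $\theta$ be uniform on $\theta_0+[-\sigma,\sigma]^d$ for an arbitrary $\theta_0$. With probability at least $1-2\eta$,*
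$$\gamma^*(\theta)\le C\,\frac{d^2\log^2(3d)\log(3/\eta)}{\sigma^2\eta^2}.$$
*For $\mathcal Z=\{0,1\}^d$ and $\theta_0=0$, we have $\psi^*(\theta)\ge d^2/\sigma^2$ with probability at least $1-1/e$.*

The proof is in Appendix D. Using (1) in place of Theorem 2 would give $d^3$ instead of $d^2$. The variant of Peace that accesses $\mathcal Z$ only through a maximization oracle [15, Theorem 5] also uses $\gamma^*+\psi^*+d$ samples up to logarithmic factors, so the corollary applies to it as well.

## 4 Related Work

Best-arm identification in linear bandits was introduced in [21], and the transductive problem in [10]. The works closest to ours are the following.

- **Fiez et al. [10]** bound the cost of estimating a set of directions by $d$ times the largest squared gauge norm, and note that the factor $d$ disappears for a single direction (their Lemma 1). This gives $\psi^*\le d\psi_1$. They also suggest that the factor $\log(1/\Delta_{\min})$ in their bound is unnecessary. Theorems 2 and 3 replace these two factors and $\log|\mathcal Z|$ on typical instances by powers of $\log n$ and doubly logarithmic terms.

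- **Katz-Samuels et al. [15]** introduce $\gamma^*$ and prove $\gamma^*\le C\min\{d,\log|\mathcal Z|\}\psi^*$. We borrow their normalization of errors by an accuracy parameter plus the estimated gap. They conjecture that their design objective is convex for general $\mathcal X$. Lemma 1 gives this convexity, and is related to the Gaussian B-theorem [7].

- **Chen et al. [6, Theorem 1.9]** construct families in which every algorithm needs order $\psi^*\log|\mathcal Z|$ samples on some member. An exceptional set, or a term depending on the size of $\Theta$, is therefore necessary. Separating search from verification is due to them and to Karnin [14].

- **Asymptotically optimal algorithms** [8, 13] match the lower bound as $\delta\to0$. They do not show that the remaining terms are comparable to $\psi^*$ at fixed confidence. Maiti et al. [17] study the minimax problem and show that adaptivity can beat the non-adaptive Gaussian width rate by a polynomial factor.

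- **Bayesian best-arm identification.** For unstructured arms, the Bayesian complexity is governed by the prior mass near ties between the two best arms [2, 12, 16]. The recent paper [2] lists structured problems as a next step. Our bounds compare costs at individual parameters, keep frequentist correctness, and are uniform in the number of items.

The perturbation model comes from smoothed analysis [22]. The margin estimate in Corollary 1 is a version of the isolation lemma [4, 18].

The proof of Theorem 1 uses two ideas from other areas. Comparing volumes through gradient maps is a method from Brunn–Minkowski theory; see Alesker, Dar and Milman [1]. The trace bound in Step 2 of Appendix A.2 is an analogue of Nayak's bound for quantum random access codes [19], and we derive it from an inequality of Tropp [23]. We know of no earlier volume bound for the parameters at which $\gamma^*/\psi^*$ or $\psi^*/\psi_1$ is large.

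## 5 Examples

**The exponent and the additive term.** Let $\mathcal X$ be the standard basis, $\mathcal Z=\{0,1\}^d$, and $E=[r,2r]^d$. On $E$ we have $r\le m\le2r$ and
$$\psi^*\ge\sum_i\theta_i^{-2}\ge \frac d{4r^2}.$$
For large $d$, Theorem 1 thus applies with $t=d/7$, while $\operatorname{vol}(E+\frac r4\mathcal B)=(3/2)^d\operatorname{vol}(E)$. So the exponent in Theorem 1 is optimal up to the factor $\ell^2$. Taking $\Theta=E$ and $\sigma=r/2$ gives $\psi^*\ge c\,d\sqrt{\psi_1}/\sigma$ everywhere on $\Theta$, so the second term in Theorem 2 is needed.

**The number of probes.** Let $\mathcal X$ be a $1/2$-net of the Euclidean unit sphere with $n\le5^d$. Let $\mathcal Z$ be the standard basis and $\Theta$ the Euclidean unit ball, so that we may take $\sigma=1/2$. Standard estimates for Gaussian order statistics show that, with probability at least $0.9$, all positive gaps lie between $c/\sqrt{d\log d}$ and $C\sqrt{\log d/d}$. On this event $\psi_1\le Cd\log d$.

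The matrix $\sum_z(z_\theta-z)(z_\theta-z)^\top$ dominates a projection of rank $d-1$, and $\operatorname{tr}A(\lambda)=1$ when $|\lambda|=1$. Hence $\max_z\|z_\theta-z\|^2_{A(\lambda)^{-1}}\ge d-1$, and $\psi^*\ge cd^2/\log d$. Since $\ell\le3d$, the factor $\ell^2$ in Theorem 2 cannot be replaced by $\ell^a$ for any $a<1/2$. The reduction to one comparison depends on the probes being few.

## 6 Conclusion

We have shown that the extra cost of comparing many items at once is confined to a small volume of parameters. Outside that set, and once $\psi^*\ge d^2$ in the usual normalization, the lower bound of [10] is the sample complexity up to logarithmic factors that do not involve the number of items.

Several questions remain. We have not determined the right power of $\log n$, and our constants are far from practical. Algorithm 1 is not claimed to be computationally efficient, and its speed relies on knowing $\Theta$. Peace needs no such knowledge, but pays for the number of gap scales. It would be useful to have one efficient algorithm with both advantages.

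## A Proof of Theorem 1

We prove an inequality for arbitrary convex functions and then apply it to the margin.

### A.1 Gaussian averages

Let $F$ be smooth and convex, with bounded derivatives of every positive order. Then $f(\theta,A)=\mathbb EF(\theta+A^{-1/2}g)$ is smooth on $\{A\succ0\}$.

For any $A_0\succ0$, the change of coordinates $\theta\mapsto A_0^{1/2}\theta$, $x\mapsto A_0^{-1/2}x$ preserves all inner products $x^\top\theta$ and sends the information matrix $A_0$ to $I$. It therefore suffices to compute derivatives at $A=I$. Fix $\theta$ and write
$$F''=\nabla^2F(\theta+g),\qquad M=\mathbb EF'',\qquad M_u=\mathbb E[(g^\top u)F''].$$
Gaussian integration by parts gives $M=\mathbb E[\nabla F(\theta+g)g^\top]$.

**Lemma 3.** *Let $w\in\mathbb R^d$, let $H$ be symmetric, and put $\varphi(s)=f(\theta+sw,I+sH)$. Then*
$$\varphi'(0)=w^\top\mathbb E\nabla F(\theta+g)-\tfrac12\operatorname{tr}(HM),$$
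*and for every $u\in\mathbb R^d$,*
$$\varphi''(0)\ge2w^\top Mu-u^\top Mu-\operatorname{tr}(HM_u)+\tfrac34\operatorname{tr}(H^2M).$$

*Proof.* Expand $(I+sH)^{-1/2}=I-\frac s2H+\frac{3s^2}8H^2+O(s^3)$ and put $y=w-\frac12Hg$. Differentiating gives the formula for $\varphi'(0)$, and
$$\varphi''(0)=\mathbb E[y^\top F''y]+\tfrac34\operatorname{tr}(H^2M).$$
Since $F''\succeq0$, we have $y^\top F''y\ge2y^\top F''u-u^\top F''u$. Finally, integration by parts gives
$$\mathbb E[(Hg)^\top F''u]=\sum_{i,j,k}H_{ij}u_k\,\mathbb E\,\partial_{ijk}F(\theta+g)=\operatorname{tr}(HM_u).\qquad\square$$

*Proof of Lemma 1.* For smooth $F$, Lemma 3 with $u=0$ gives joint convexity. A general Lipschitz convex $F$ is a uniform limit of its mollifications. If $A\succeq A'$, then $\mathcal N(0,A'^{-1})$ is obtained from $\mathcal N(0,A^{-1})$ by adding independent centered noise. Monotonicity follows from Jensen's inequality. $\square$

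### A.2 A volume inequality for convex functions

**Theorem 4.** *Let $F:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz for $\|\cdot\|_{\mathcal X}$. Let $r>0$ and $t\ge4$. Suppose that $E$ is a Borel set such that*
$$\mathbb EF\big(\theta+A(\lambda)^{-1/2}g\big)>F(\theta)+r\qquad\text{whenever }\theta\in E\text{ and }|\lambda|\le t/r^2.$$
*Then $\operatorname{vol}(E+r\mathcal B)\ge\exp(10^{-5}t/\ell^2)\operatorname{vol}(E)$.*

*Proof.* Replacing $F$ by $\frac2rF(\frac r2\,\cdot)$ and $E$ by $\frac2rE$, we may assume $r=2$. Put $T=t/4\ge1$.

Convolve $F$ with a smooth symmetric probability density supported in $\mathcal B$. This raises $F$ pointwise by an amount in $[0,1]$, and preserves convexity and the Lipschitz constant. We may thus assume that $F$ is as in Appendix A.1, that $\|\nabla F\|_{\mathcal X^*}\le1$, and that
$$f(\theta,A(\lambda))>F(\theta)+1\qquad\text{whenever }\theta\in E\text{ and }|\lambda|\le T. \tag{3}$$
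We will twice use the Gaussian maximal inequality in the following form. For any matrix $V$ and any random vector $y$ with $\|y\|_{\mathcal X^*}\le1$,
$$\mathbb E[y^\top Vg]\le\mathbb E\max_x|x^\top Vg|\le\sqrt{2\ell}\,\max_x\|V^\top x\|_2. \tag{4}$$

**Step 1: the value function of the design problem.** Define
$$\Phi(\theta)=\min_{\lambda>0}\Big\{f(\theta,A(\lambda))+\frac{|\lambda|}{2T}-\frac1{4n}\sum_x\log\lambda_x\Big\}.$$
The objective is jointly convex by Lemma 1, and its Hessian in $\lambda$ is positive definite. Since $f\ge F(\theta)$, it tends to infinity as $\lambda$ leaves compact subsets of the open orthant. The minimizer $\lambda(\theta)$ is therefore unique, and it is smooth by the implicit function theorem. Hence $\Phi$ is smooth and convex. Its gradient is an average of gradients of $F$, so $\|\nabla\Phi\|_{\mathcal X^*}\le1$.

Fix $\theta\in E$, write $\lambda=\lambda(\theta)$, and choose coordinates in which $A(\lambda)=I$. Let $M$ be as in Appendix A.1 and put $\mu=\operatorname{tr}M$. By Lemma 3, the first-order conditions are
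$$x^\top Mx=\frac1T-\frac1{2n\lambda_x}\qquad(x\in\mathcal X).$$
Multiplying by $\lambda_x$ and summing gives $\mu=|\lambda|/T-1/2$. By convexity,
$$f(\theta,I)-F(\theta)\le\mathbb E[g^\top\nabla F(\theta+g)]=\mu.$$
If $|\lambda|\le T$, this contradicts (3), so $\mu>1/2$. Also $M\succeq0$ forces $\lambda_x\ge T/(2n)$, and we have $\lambda_xxx^\top\preceq I$. In summary,
$$\mu>\tfrac12,\qquad x^\top Mx\le\frac1T,\qquad\|x\|_2^2\le2n\qquad(x\in\mathcal X). \tag{5}$$

**Step 2: the value function retains curvature.** With the design held fixed, the Hessian in $\theta$ is $M$. The Hessian $P=\nabla^2\Phi(\theta)$ can be smaller, because the design adapts to $\theta$. To bound the loss, define
$$q(u)=\sup_{H=H^\top}\Big\{\operatorname{tr}(HM_u)-\tfrac34\operatorname{tr}(H^2M)\Big\}\ge0.$$

*Claim 1:* $\sum_{k=1}^dq(e_k)\le\frac83\ell\mu$.

*Proof.* Write $g=(g'+g'')/\sqrt2$ with $g',g''$ independent standard Gaussian vectors. Let $\Gamma=\mathbb E[F''\mid g']\succeq0$. Integration by parts gives
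$$M=\mathbb E\Gamma,\qquad M_{e_k}=\sqrt2\,\mathbb E[g'_k\Gamma],\qquad\operatorname{tr}\Gamma=\sqrt2\,\mathbb E\big[g''^\top\nabla F(\theta+g)\mid g'\big].$$
By (4) and (5), $\operatorname{tr}\Gamma\le\sqrt{8\ell n}\le4n$.

Take any symmetric $H_1,\dots,H_d$. Write $H_k=\frac{2\sqrt2}3J_k$ and put $W=\sum_kg'_kJ_k-\frac12\sum_kJ_k^2$. Then
$$\sum_k\Big(\operatorname{tr}(H_kM_{e_k})-\tfrac34\operatorname{tr}(H_k^2M)\Big)=\tfrac43\,\mathbb E\operatorname{tr}(\Gamma W)\le\tfrac43\,\mathbb E[\operatorname{tr}\Gamma\cdot\lambda_{\max}(W)].$$
For a fixed symmetric $H$ and a random symmetric $Y$, one has $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}e^{H+\log\mathbb Ee^Y}$ [23, Corollary 3.3]. Since $\mathbb Ee^{g_k'J_k}=e^{J_k^2/2}$, applying this once for each $k$ gives $\mathbb E\operatorname{tr}e^W\le d$. Jensen's inequality under the probability density $\operatorname{tr}\Gamma/\mu$ now yields
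$$\mathbb E\Big[\frac{\operatorname{tr}\Gamma}\mu\lambda_{\max}(W)\Big]\le\log\mathbb E\Big[\frac{\operatorname{tr}\Gamma}\mu e^{\lambda_{\max}(W)}\Big]\le\log(8nd)\le2\ell.$$
Taking the supremum over the $H_k$ proves the claim. $\square$

The function $q$ is the convex conjugate of a positive semidefinite quadratic form, composed with a linear map. It is therefore quadratic on a subspace and infinite off it. By Claim 1 the subspace is $\mathbb R^d$. Thus $q(u)=u^\top Qu$ with $Q\succeq0$ and $\operatorname{tr}Q\le\frac83\ell\mu$.

Now differentiate $\Phi(\theta+sw)$ twice. The term containing the second derivative of $\lambda(\cdot)$ vanishes by the first-order conditions, and the penalty contributes a nonnegative amount. Apply Lemma 3 with $H$ equal to the derivative of $A(\lambda(\theta+sw))$ at $s=0$. This gives
$$w^\top Pw\ge2w^\top Mu-u^\top(M+Q)u\qquad\text{for all }w,u. \tag{6}$$

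**Step 3: a short injective map.** Let
$$G(v)=\frac{e^{-2\ell}}{3\ell}\sum_{x\in\mathcal X}\cosh(3\ell\,x^\top v).$$
This function is smooth and strongly convex, so $\nabla G$ is a diffeomorphism of $\mathbb R^d$. Its useful property is that its Hessian is the information matrix of a small allocation.

*Claim 2:* If $\|\nabla G(v)\|_{\mathcal X^*}\le1$, then $v\in\mathcal B$ and $\nabla^2G(v)=A(\omega)$ for an allocation with $|\omega|\le10\ell$.

*Proof.* Put $s_x=3\ell|x^\top v|$ and $s_*=\max_xs_x$. The inequality $v^\top\nabla G(v)\le\|v\|_{\mathcal X}$ reads
$$e^{-2\ell}\sum_xs_x\sinh s_x\le s_*.$$
Hence $\sinh s_*\le e^{2\ell}\le\sinh3\ell$. So $s_*\le3\ell$, which means $v\in\mathcal B$.

The Hessian is $A(\omega)$ with $\omega_x=3\ell e^{-2\ell}\cosh s_x$. Considering $s\le\ell$ and $s>\ell$ separately shows that $\cosh s\le e^\ell+(s/\ell)\sinh s$ for $s\ge0$. Therefore $|\omega|\le3\ell(ne^{-\ell}+3)=10\ell$. $\square$

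On all of $\mathbb R^d$, define
$$v(\theta)=(\nabla G)^{-1}(\nabla\Phi(\theta)),\qquad\mathcal T(\theta)=\theta+v(\theta).$$
By Claim 2, $\mathcal T(E)\subset E+\mathcal B$.

The map $\mathcal T$ is injective. Suppose that $\theta+v=\theta'+v'$, where $v=v(\theta)$ and $v'=v(\theta')$. Then
$$(v-v')^\top(\nabla G(v)-\nabla G(v'))=-(\theta-\theta')^\top(\nabla\Phi(\theta)-\nabla\Phi(\theta'))\le0.$$
Strict convexity of $G$ gives $v=v'$, and so $\theta=\theta'$.

The Jacobian of $\mathcal T$ at $\theta$ is $\det(I+D^{-1}P)$, where $D=\nabla^2G(v(\theta))$. It does not depend on the choice of linear coordinates.

**Step 4: the Jacobian is large on $E$.** Return to the fixed $\theta\in E$ and the coordinates of Step 1. By (5) and Claim 2, $\operatorname{tr}(MD)\le10\ell/T$.

Put $b=32\ell/T$ and $a=80\ell/T$. Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue at most $b$. Let $\Pi'$ project onto the eigenspaces of $D$ with eigenvalue at most $a$. Since $I-\Pi\preceq M/b$, inequalities (4) and (5) give
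$$\operatorname{tr}(M(I-\Pi))=\mathbb E[\nabla F(\theta+g)^\top(I-\Pi)g]\le\sqrt{\frac{2\ell}{bT}}=\frac14.$$
Since $0\preceq\Pi M\preceq M$ and $I-\Pi'\preceq D/a$, we also have $\operatorname{tr}(\Pi M(I-\Pi'))\le\operatorname{tr}(MD)/a\le\frac18$. Together these give
$$\operatorname{tr}(\Pi M\Pi')\ge\mu-\tfrac38\ge\mu/4. \tag{7}$$

Let $R=M+Q+M^2/b+\epsilon I$. For small enough $\epsilon>0$,
$$\operatorname{tr}(\Pi R\Pi)\le\mu+\tfrac83\ell\mu+\mu+\epsilon d\le5\ell\mu. \tag{8}$$
Put $P'=MR^{-1}M$. Taking $u=R^{-1}Mw$ in (6) gives $P\succeq P'$, and $R\succeq M^2/b$ gives $P'\preceq bI$. Using $\log(1+s)\ge s/(1+s)$, we obtain
$$\log\det(I+D^{-1}P)\ge\operatorname{tr}\big(P'(D+P')^{-1}\big)\ge\operatorname{tr}\big(P'(D+bI)^{-1}\big)\ge\frac{\operatorname{tr}(P'\Pi')}{a+b}.$$
Apply the Cauchy–Schwarz inequality to the matrices $R^{1/2}\Pi$ and $R^{-1/2}M\Pi'$. With (7) and (8), it gives
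$$\operatorname{tr}(P'\Pi')\ge\frac{\operatorname{tr}(\Pi M\Pi')^2}{\operatorname{tr}(\Pi R\Pi)}\ge\frac\mu{80\ell}\ge\frac1{160\ell}.$$
Since $a+b=112\ell/T$, the logarithm of the Jacobian is at least $T/(17920\ell^2)\ge10^{-5}t/\ell^2$ at every point of $E$. The change of variables formula for the injective map $\mathcal T$ completes the proof. $\square$

### A.3 From convex functions to items

*Proof of Theorem 1.* For $z\in\mathcal Z$, let $E_z=\{\theta\in E:z_\theta=z\}$ and
$$F_z(\theta)=\max\Big\{-r,\ \max_{z'\ne z}\frac{(z'-z)^\top\theta}{\|z'-z\|_{\mathcal X^*}}\Big\}.$$
This function is convex and $1$-Lipschitz for $\|\cdot\|_{\mathcal X}$, and it equals $-r$ on $E_z$.

Fix $\theta\in E_z$. Suppose that $\zeta=A(\lambda)^{-1/2}g$ satisfies $\mathbb EF_z(\theta+\zeta)\le F_z(\theta)+r/4$. Markov's inequality for the nonnegative function $F_z+r$ gives $\mathbb P(F_z(\theta+\zeta)\ge0)\le1/4$. The same holds for $-\zeta$, so
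$$\mathbb P(S_\theta(\zeta)<1)\ge1/2.$$
In particular, each Gaussian variable $(z-z')^\top\zeta/\Delta_\theta(z')$ has standard deviation at most $2$. By the Gaussian Poincaré inequality [5], so does $S_\theta(\zeta)$. A mean is within one standard deviation of a median, so $\mathbb ES_\theta(\zeta)\le3$ and $\gamma^*(\theta)\le9|\lambda|$. It follows that
$$|\lambda|>\frac t{9r^2}=\frac{t/144}{(r/4)^2}.$$

Theorem 4 therefore applies to $F_z$ and $E_z$, with parameters $r/4$ and $t/144\ge4$. The sets $E_z+\frac r4\mathcal B$ lie in different open decision regions, so they are disjoint. Summing over $z$ proves the theorem with $c=10^{-5}/144$. $\square$

## B Proof of Theorem 2

By convexity, $\Theta+s\mathcal B$ is contained in a translate of $(1+s/\sigma)\Theta$. Hence
$$\operatorname{vol}(\Theta+s\mathcal B)\le e^{sd/\sigma}\operatorname{vol}(\Theta). \tag{9}$$
Let $c$ be the constant of Theorem 1. For $j\in\mathbb Z$, put $r_j=2^j\sigma/d$ and $t_j=\ell^2(u+2^j)/c\ge576$. Define
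$$E_j=\{\theta\in\Theta\text{ regular}:\ r_j\le m(\theta)<2r_j,\ \ \gamma^*(\theta)>t_j/r_j^2\}.$$
These sets are Borel because $\gamma^*$ is upper semicontinuous on the regular parameters. With $E_j^+=E_j+\frac{r_j}4\mathcal B$, Theorem 1 gives
$$\operatorname{vol}(E_j)\le e^{-u-2^j}\operatorname{vol}(E_j^+).$$

For $j\ge1$, inequality (9) bounds this by $e^{-u-3\cdot2^j/4}\operatorname{vol}(\Theta)$. These terms sum to at most $0.3\,e^{-u}\operatorname{vol}(\Theta)$.

For $j\le0$, the set $E_j^+$ lies in $\Theta+\frac\sigma{4d}\mathcal B$, and its points have margin in $[\frac34r_j,\frac94r_j)$. So no point belongs to more than two of these sets. By (9), these terms sum to at most $2e^{1/4}e^{-u}\operatorname{vol}(\Theta)$.

The total is at most $3e^{-u}\operatorname{vol}(\Theta)$. Any regular $\theta\in\Theta$ outside $\bigcup_jE_j$ satisfies, for the $j$ with $r_j\le m(\theta)<2r_j$,
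$$\gamma^*(\theta)\le\frac{\ell^2}c\Big(\frac u{r_j^2}+\frac d{\sigma r_j}\Big)\le\frac{4\ell^2}c\Big(u\,\psi_1(\theta)+\frac d\sigma\sqrt{\psi_1(\theta)}\Big).$$
The other inequalities are in (1). $\square$

## C Proof of Theorem 3

We first prove Lemma 2. We then show that the search rarely aborts (Lemma 4), and that a completed search resolves all gap scales at once (Lemma 5).

*Proof of Lemma 2.* Hargé's inequality [11] states that if $\vartheta$ has a log-concave density with respect to $\mathcal N(\theta_0,A^{-1})$, then
$$\mathbb E\phi(\vartheta-\mathbb E\vartheta)\le\mathbb E\phi(A^{-1/2}g)\quad\text{for every convex }\phi.$$
Let $W=\mathbb ES(A^{-1/2}g)$, which we may assume is positive. The map $g\mapsto S(A^{-1/2}g)$ is a supremum of functions $|a^\top g|$, each with $\sqrt{2/\pi}\,\|a\|_2\le W$. It is therefore $\sqrt{\pi/2}\,W$-Lipschitz.

Hargé's inequality and Gaussian concentration [5] give, for $s>0$,
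$$\mathbb E\exp\big(sS(\vartheta-\mathbb E\vartheta)/W\big)\le\exp(s+\pi s^2/4).$$
By Chernoff's bound, $S(\vartheta-\mathbb E\vartheta)>(1+3\sqrt L)W$ has probability at most $e^{-9L/\pi}\le\frac12e^{-L}$. $\square$

**Lemma 4.** *Let $(p(i))_{i\ge0}$ be a martingale in the probability simplex on $\mathcal X$, and let $U=\sum_x\sup_ip_x(i)$. Then $\mathbb P(U>6\ell L)\le e^{-L}$ for $L\ge1$.*

*Proof.* We use the classical restarting argument for increasing processes [9]. Fix $a\ge0$, and let $\rho$ be the first $i$ with $\sum_x\max_{j\le i}p_x(j)>a$. Then $\{\rho<\infty\}=\{U>a\}$. On this event $U\le a+Y$, where $Y=\sum_x\sup_{i\ge\rho}p_x(i)$. By the maximal inequality for nonnegative martingales,
$$\mathbb E[Y\mid\mathcal F_\rho]\le\sum_x\int_0^1\min\Big\{1,\frac{p_x(\rho)}s\Big\}\,ds=1+\sum_xp_x(\rho)\log\frac1{p_x(\rho)}\le\ell.$$
Markov's inequality gives $\mathbb P(U>a+e\ell)\le\mathbb P(U>a)/e$. Iterate this $\lceil L\rceil\le2L$ times. $\square$

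**Lemma 5.** *Suppose that the search in stage $k$ ends without aborting, with information matrix $A$ and posterior $\pi$. If $\pi(\Theta_k)\ge e^{-L_k}$, then $\bar\theta$ is regular and*
$$\mathbb ES_{\bar\theta}(A^{-1/2}g)\le\frac1{20\sqrt{L_k}}.$$

*Proof.* Write $L=L_k$. At the end of the search $|\nu|\le d$, so $A(\nu)\preceq d^2A(\lambda^{\rm KW})$. Therefore
$$A\succeq A(w)+A(\nu)\succeq A(\bar\lambda). \tag{10}$$
Sampling and stopping depend only on the observations. The posterior $\pi$ is thus a Gaussian law with covariance $A^{-1}$ conditioned on $\Theta$, and Lemma 2 applies to it.

Choose a best item $\bar z$ for $\bar\theta$ and put $\bar\Delta(z)=(\bar z-z)^\top\bar\theta$. For $\epsilon>0$, define
$$S^\epsilon(v)=\max_z\frac{|(\bar z-z)^\top v|}{\epsilon+\bar\Delta(z)},\qquad W(\epsilon)=\mathbb ES^\epsilon(A^{-1/2}g).$$

*Claim:* If $W(\epsilon)\le1/(8\sqrt L)$, then $W(\epsilon)\le1/(20\sqrt L)$.

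To prove it, let $\Omega=\{\vartheta\in\Theta_k:S^\epsilon(\vartheta-\bar\theta)\le1/2\}$. Lemma 2 and $\pi(\Theta_k)\ge e^{-L}$ give $\pi(\Omega\mid\Theta_k)\ge1/2$. For $\vartheta\in\Omega$ and every $z$,
$$\tfrac12\bar\Delta(z)-\tfrac\epsilon2\le(\bar z-z)^\top\vartheta\le\tfrac32\bar\Delta(z)+\tfrac\epsilon2.$$
The left inequality at $z=z_\vartheta$ gives $\Delta_\vartheta(\bar z)\le\epsilon/2$. The right one then gives $\Delta_\vartheta(z)\le\epsilon+\frac32\bar\Delta(z)$. Consequently, for every $v$,
$$|(\bar z-z)^\top v|\le\big(\Delta_\vartheta(\bar z)+\Delta_\vartheta(z)\big)S_\vartheta(v)\le\tfrac32\big(\epsilon+\bar\Delta(z)\big)S_\vartheta(v).$$
So $S^\epsilon\le\frac32S_\vartheta$, and $\mathbb ES^\epsilon(A(\lambda_k(\vartheta))^{-1/2}g)\le3/2$ for every $\vartheta\in\Omega$.

By the convexity in Lemma 1, the same bound holds for the average $\lambda_\Omega=\mathbb E_\pi[\lambda_k(\vartheta)\mid\Omega]$. By (10), $A\succeq\frac{KL}2A(\lambda_\Omega)$. Hence
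$$W(\epsilon)\le\frac32\sqrt{\frac2{KL}}=\frac1{20\sqrt L},$$
which proves the claim.

The function $W$ is continuous on $(0,\infty)$ and tends to zero at infinity. By the claim, it takes no value in the interval $(1/(20\sqrt L),1/(8\sqrt L)]$. Thus $W(\epsilon)\le1/(20\sqrt L)$ for all $\epsilon>0$. A tie for the best item at $\bar\theta$ would make $W$ unbounded near zero, so $\bar\theta$ is regular. Letting $\epsilon\downarrow0$ proves the lemma. $\square$

*Proof of Theorem 3.*

**Correctness.** Fix any regular $\theta\in\mathbb R^d$. By Section 2.2, each of steps 3 and 4 in stage $k$ returns a wrong item with probability at most $\delta_k$. The total is at most $2\sum_k\delta_k\le\delta$. As $k\to\infty$, the thresholds and estimation errors in step 4 tend to zero, so $z_\theta$ passes with probability tending to one. The algorithm therefore stops almost surely.

**Cost of a stage.** Every allocation that is rounded has size at least $d$. The allocations rounded in the loop of step 2 have total size at most $6KN_k$. So the loop terminates, and stage $k$ uses at most $CN_k$ samples.

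**Success of a stage.** Now let $\theta$ be uniform on $\Theta$. For the analysis, imagine that every stage is run whether or not an earlier one has returned. Put $\eta_k=e^{-L_k}=\eta/(10k^2)$. We exclude four events in stage $k$.

1. *$\theta\in\Theta_k$ and the search aborts.* Conditionally on $\theta\in\Theta_k$, the successive values of $\bar\lambda/(KL_kT_k)$ form a martingale in the simplex. The vector $w+\nu$ is the coordinatewise running maximum of $\bar\lambda$. An abort therefore requires $U>6\ell L_k$ in Lemma 4, which has probability at most $\eta_k$.

2. *$\theta\in\Theta_k$ and the final posterior has $\pi(\Theta_k)<\eta_k$.* The probability of this event is $\mathbb E[\pi(\Theta_k)\mathbf 1\{\pi(\Theta_k)<\eta_k\}]\le\eta_k$.

3. *The hypotheses of Lemma 5 hold and $S_{\bar\theta}(\theta-\bar\theta)>1/5$.* Given the search data, $\theta$ has law $\pi$. By Lemmas 2 and 5, this event has probability at most $\eta_k/2$.

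4. *The hypotheses of Lemma 5 hold and the estimate in step 3 has $S_{\bar\theta}(\widehat\theta-\theta)>1/5$.* Its information matrix $A'$ satisfies $A'\succeq A$. By Lemmas 1, 2 and 5, this event has probability at most $\eta_k/2$.

Over all stages, the excluded events have probability at most $3\sum_k\eta_k\le\eta/2$. Assume that none occurs, and let $k$ be the first stage with
$$\gamma^*(\theta)<T_k\qquad\text{and}\qquad2\psi^*(\theta)\log(1/\delta_k)\le N_k. \tag{11}$$
Then $S_{\bar\theta}(\theta-\bar\theta)\le1/5$. Hence $z_{\bar\theta}=z_\theta$ and $\Delta_\theta\le\frac65\Delta_{\bar\theta}$, which gives $\psi^*(\bar\theta)\le2\psi^*(\theta)$. For every $z\ne z_\theta$, the threshold in step 3 satisfies
$$\|z_\theta-z\|_{A'^{-1}}\sqrt{2\log(1/\delta_k)}\le\Delta_{\bar\theta}(z)\sqrt{\frac{4\psi^*(\bar\theta)\log(1/\delta_k)}{16N_k}}\le\tfrac12\Delta_{\bar\theta}(z).$$
On the other hand $S_{\bar\theta}(\widehat\theta-\bar\theta)\le2/5$, so $(z_\theta-z)^\top\widehat\theta\ge\frac35\Delta_{\bar\theta}(z)$. The item passes, and $\tau\le CN_k$.

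**Solving for $N_k$.** If $k=1$, then $N_k=2d^2$. Otherwise (11) fails at stage $k-1$, and (1) gives
$$N_k\le2\ell L_k^2\gamma^*+4\psi^*\log(4k^2/\delta)\le4\psi^*\log(1/\delta)+9\ell L_k^2\gamma^*.$$
If the first term is the larger, then $N_k\le8\psi^*\log(1/\delta)$. If not, (1) gives $2^k\le18\ell L_k^2\gamma^*\le36\ell^2n\psi^*L_k^2$, and so
$$k\le C\log(16+n\psi^*)+C\log L_k.$$
Since $L_k=\log(10/\eta)+2\log k$, this implies $L_k\le C\Lambda$. In all cases,
$$\tau\le C\big[\psi^*(\theta)\log(1/\delta)+\ell\Lambda^2\gamma^*(\theta)+d^2\big].$$
Finally, apply Theorem 2 with $u=\log(6/\eta)\le C\Lambda$. Its conclusion fails with probability at most $\eta/2$. $\square$

## D Proof of Corollary 1

Here $\mathcal B=[-1,1]^d$. Let $K_z$ be the convex set of points in the box $\theta_0+\sigma\mathcal B$ at which $z$ is the unique best item. If $\theta+r\mathcal B\subset K_z$, then $m(\theta)\ge r$.

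The set of such $\theta$ is obtained from $K_z$ by eroding successively by the segments $[-r,r]e_i$, for $i=1,\dots,d$. The $i$th erosion removes length at most $2r$ from each line parallel to $e_i$. It therefore removes volume at most $2r\operatorname{vol}_{d-1}(\mathrm{proj}_iK_z)$, where $\mathrm{proj}_i$ deletes coordinate $i$.

Along a line parallel to $e_i$, at most two items are ever uniquely best: one with $z_i=0$ and one with $z_i=1$. Hence $\sum_z\operatorname{vol}_{d-1}(\mathrm{proj}_iK_z)\le2(2\sigma)^{d-1}$. Summing over $i$ gives
$$\mathbb P(m(\theta)<r)\le\frac{2rd}\sigma.$$
With probability at least $1-\eta$, we thus have $\psi_1\le4d^2/(\sigma\eta)^2$. Theorem 2 with $u=\log(3/\eta)$ gives the upper bound.

For the lower bound, let $\mathcal Z=\{0,1\}^d$ and $\theta_0=0$. Then $m(\theta)=\min_i|\theta_i|$. This is at most $\sigma/d$ with probability $1-(1-1/d)^d\ge1-1/e$, and $\psi^*\ge m^{-2}$. $\square$
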